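\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\I}{\mathcal{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{abstract}
We study motion planning for $N$ single integrator agents whose free inputs may be arbitrarily weaker than their couplings. The agents evolve on a flat torus or a compact convex set. The couplings are Lipschitz and conservative, namely, sums of local volume preserving vector fields, up to a remainder which the inputs dominate with a positive margin. For interaction graphs of polynomial growth, we prove that every initial state can be steered exactly to every final state in a time independent of $N$. Moreover, each agent computes its input from the initial and final states within a number of hops that is also independent of $N$. Both bounds are polynomial in the inverse margin. If centralized computation is allowed, a time independent of $N$ suffices under subexponential growth, and a time of order $\log N$ suffices on all graphs of bounded degree. For sufficiently weak inputs, trees of arbitrarily small exponential growth rate can require a time of order $\log N$. The proofs are based on a reversible local rule that we embed in a decentralized abstraction of the system.
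\end{abstract}

\title[Scale-Free Decentralized Planning]{Scale-Free Decentralized Planning Under Conservative Couplings on Graphs of Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

A common way to assign high level tasks to a team of agents is to replace the continuous dynamics by a finite transition system and search the latter for a plan. When the agents are dynamically coupled, this search takes place in a product whose size is exponential in their number. It is then unclear which tasks are feasible, how long they take, and whether an agent can find its part of the plan without knowing the tasks of the whole team.

Much of the literature concerns the construction of the discrete models. Compositional abstractions have been derived from incremental stability and small gain conditions \cite{PPB,SZ}, and approximately complete abstractions of a single plant are available without stability \cite{Liu}. Boskos and Dimarogonas \cite{BD} consider agents that are driven by a coupling term and a weaker free input. They obtain for each agent a transition system that involves only the cells of its neighbors, and show that a fine enough discretization offers the agent a prescribed number of successor cells. This framework has been extended to information from several hops \cite{BD2}, to finite horizons \cite{BD3} and to timed specifications \cite{NHVD}.

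The branching established in \cite{BD} is a property of one agent and one step. All available successors lie near the point to which the coupling pushes the agent, and each choice disturbs the neighbors, and later their neighbors. The purpose of the branching, however, is motion planning for the network, and a distributed method for this is left in \cite{BD} as future work. We therefore ask the following question. \textit{Can weak local choices steer all agents to arbitrary targets at once, with time and information that do not grow with the network?}

We answer it for conservative couplings, which include Hamiltonian interactions and, on the torus, every divergence free coupling. The agents are fully actuated and move on a torus or a compact convex set. The input bound has to exceed only the nonconservative remainder of the coupling, by some margin $\eps>0$. No stability or small gain condition is imposed. Under these assumptions we prove the following.

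\noindent\textbullet\; \textit{Decentralized planning (Theorem \ref{thm:main}).} On graphs of polynomial growth, any state can be steered exactly to any other in a time $T$, with each agent using only the initial and final states within $R$ hops. Both $T$ and $R$ are polynomial in $1/\eps$ and independent of the number $N$ of agents. On a torus or a box, $T=O(\eps^{-3}\log^3(1/\eps))$. Hence the system sampled with period $T$ behaves as $N$ uncoupled agents that can move freely (Corollary \ref{cor:tasks}).

\noindent\textbullet\; \textit{Global reachability (Theorem \ref{thm:reach}).} If the plan may be computed centrally, a time independent of $N$ suffices under subexponential growth. On arbitrary graphs of bounded degree, a time $O(\log N)$ suffices.

\noindent\textbullet\; \textit{Limits (Proposition \ref{prop:lower}).} For every exponential growth rate there are conservative networks on trees, and a positive input bound, for which a time of order $\log N$ is necessary. Without conservativity, a controllable network on a path can require a time of order $N$.

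For fixed $N$, controllability of conservative systems by small inputs is classical \cite{Lob}; see \cite{BIN} for incompressible flows on $\R^n$ and travel time estimates. These results give no uniformity in the dimension of the state space and no decentralized inputs. The work closest to our method concerns noisy reversible computation. A system of $N$ noisy reversible components mixes in time $O(\log N)$ \cite{ABIN,Taa}, and on lattices its local marginals mix at a rate independent of $N$ \cite{Taa,MT}. Following \cite{NRG}, Nelson et al.\ \cite{NRYZG} showed that beyond a constant depth the output of a noisy geometrically local quantum circuit admits a convergent cluster expansion, and used it for sampling. Proposition \ref{prop:exist} below is a classical counterpart of that principle, for which we claim no priority. Even a convergent expansion yields only the existence of a plan. The main new steps are to pass from the continuous system to a reversible local rule, to show that the endpoint of a random plan can be altered on a set \textit{without any effect outside it}, and to assemble such alterations into a deterministic planner of bounded radius.

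We also use several known techniques. These are the approximation of volume preserving maps by permutations \cite{Lax}, the combination of hypercontractivity with finite propagation speed \cite{HS}, the induction behind the local lemma \cite{EL}, ball growing \cite{AP}, and derandomization along a network decomposition \cite{FG}.

Section 2 collects notation and Section 3 states the problem. In Section 4 we construct reversible abstractions, and in Section 5 we study their randomly chosen paths. The main results are proved in Section 6. Section 7 contains examples and lower bounds, and Section 8 concludes. The proofs of four auxiliary lemmas are deferred to the Appendix.

\section{Preliminaries and Notation}

The Euclidean norm of a vector and the cardinality of a set are both denoted by $|\cdot|$. The agents $\N:=\{1,\ldots,N\}$ are the vertices of an undirected graph $\G$ of maximum degree at most $\Delta$. We write $\B(i,r)$ for the set of agents within distance $r$ of $i$, and put
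\[
A^{+r}:=\bigcup_{i\in A}\B(i,r)\quad(A\subset\N),\qquad V(r):=\max_{i\in\N}|\B(i,r)|.
\]
The graph has \textbf{polynomial growth} with parameters $V_0,\nu\ge1$ if
\begin{equation}\label{poly}
V(r)\le V_0r^{\nu}\quad\text{for all integers }r\ge1.
\end{equation}
Subgraphs of a lattice of fixed dimension are the basic example. A map between families of data indexed by $\N$ has \textbf{radius} $r$ if its $i$-th component depends only on the data of $\B(i,r)$.

Functions on a finite set $\Omega$ carry the $L^p$ norms of the uniform probability measure. For $1\le p\le\tilde p\le\infty$ it holds
\begin{equation}\label{norms}
\|\psi\|_{\tilde p}\le|\Omega|^{1/p-1/\tilde p}\|\psi\|_p .
\end{equation}
By Minkowski's integral inequality, the $L^p\to L^{\tilde p}$ norm of a tensor product of positivity preserving operators is at most the product of their norms. We will apply this to the operator
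\[
(\K\psi)(l):=\tfrac14\psi(l-1)+\tfrac12\psi(l)+\tfrac14\psi(l+1),\qquad l\in\Z_q:=\Z/q\Z .
\]

\begin{lemma}\label{lem:K}
There is an absolute constant $c_0\in(0,1]$ such that the following hold for all $q\ge4$, with $\kappa:=c_0/q^2$.

\noindent\textbf{(i)} $\K$ multiplies each nontrivial character of $\Z_q$ by a number in $[0,(1+\kappa)^{-1}]$.

\noindent\textbf{(ii)} $\|\K\psi\|_{(1+\kappa)p}\le\|\psi\|_p$ for all $p\ge2$ and all $\psi$.
\end{lemma}

\section{Problem Formulation}

The workspace $D$ is either the torus $\R^n/2\pi\Z^n$ or a compact convex subset of $\R^n$ with nonempty interior. On the torus, differences of points denote shortest displacements. As in \cite{BD}, the agents obey
\begin{equation}\label{system}
\dot x_i=f_i(x)+v_i,\qquad x_i\in D,\qquad |v_i|\le v_{\max},\qquad i\in\N,
\end{equation}
where $f_i$ depends only on the states of the agents in $\B(i,1)$ and
\begin{equation}\label{bounds}
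|f_i(x)|\le M,\qquad|f_i(x)-f_i(y)|\le L\max_j|x_j-y_j|.
\end{equation}
We assume $v_{\max}\le M$, and the case of interest is $v_{\max}\ll M$. A piecewise $C^1$ curve in $D^N$ is \textbf{admissible} if the inputs $v_i:=\dot x_i-f_i(x)$ satisfy the bound in \eqref{system}. It is then the unique solution for these inputs. In place of the invariance assumption of \cite{BD}, we thus treat $x_i\in D$ as a constraint that the plan must respect. Our structural hypothesis is the following Conservativity Assumption.

\noindent\textbf{(CA)} There is a margin $\eps\in(0,\frac12]$ such that
\[
f=\sum_{k\in\N}f^{(k)}+e,\qquad|e_i(x)|\le v_{\max}-\eps\quad\text{for all }i\text{ and }x,
\]
where each vector field $f^{(k)}$ satisfies \eqref{bounds}, depends only on the states of the agents in $\B(k,1)$, and has zero components outside $\B(k,1)$. Its flow maps $D^{\B(k,1)}$ onto itself and preserves volume. $\triangleleft$

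\begin{lemma}\label{lem:CA}
In both cases below, (CA) holds with $e=0$ and $\eps=\min\{v_{\max},\frac12\}$, after multiplying $M$ and $L$ by $4^{\Delta+1}$.

\noindent\textbf{(i)} For each $i$ and all fixed states of its neighbors, the flow of $f_i$ in the variable $x_i$ maps $D$ onto itself and preserves volume.

\noindent\textbf{(ii)} $D$ is the torus and $\sum_i{\rm div}_{x_i}f_i=0$ almost everywhere.
\end{lemma}

\begin{dfn}\label{def:planner}
A \textbf{planner with horizon} $T$ assigns to each pair $x^{\rm in},x^{\rm fin}\in D^N$ an admissible curve with $x(0)=x^{\rm in}$ and $x(T)=x^{\rm fin}$. It has \textbf{radius} $R$ if, for each $i$, the functions $x_i(\cdot)$ and $v_i(\cdot)$ depend only on $(x^{\rm in}_j,x^{\rm fin}_j)$, $j\in\B(i,R)$. The planner itself may depend on the graph and on the dynamics. $\triangleleft$
\end{dfn}

Our goal is a planner whose horizon and radius do not depend on $N$. Unless stated otherwise, constants depend only on $D,\Delta,M,L$ and, when \eqref{poly} is assumed, on $V_0,\nu$. The letter $C$ denotes such a constant and may change from line to line.

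The difficulty is that an agent can neither stop nor shield its neighbors from its motion, so the agents cannot be placed one at a time. Our planner first lets them follow a reference plan, which is initially chosen at random. It then corrects the endpoints of well separated groups of agents, in such a way that the side effects of each correction vanish exactly at the end of the stage. A bounded number of stages reaches all groups, and the randomness is removed at the end.

\section{Reversible Abstractions for Multi-Agent Systems}

We use cells of equal volume, indexed so that a small change of the index gives a nearby cell. Set $\beta:=1$ if $D$ is the torus or a box, and $\beta:=n^2$ otherwise.

\begin{lemma}\label{lem:cells}
For each $d\in(0,1]$ there are integers $s\le n$ and $4\le q\le Cd^{-\beta}$, and a cover $\{S_l\}_{l\in\I}$ of $D$, with $\I=\Z_q^s$, by closed cells of equal volume whose pairwise intersections are null sets, such that
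\begin{equation}\label{near}
{\rm diam}(S_l\cup S_{l+\xi})\le d\qquad\text{for all }l\in\I,\ \xi\in E:=\{-1,0,1\}^s .
\end{equation}
\end{lemma}

Fix such cells, a reference point $\bar x_l\in S_l$ for each $l$, and a time step $\delta t$. Let $R_{\max}:=\delta t(M+v_{\max})$. For a cell configuration $\bl\in\I^N$, let $\bar x(\bl)\in D^N$ be the vector of its reference points.

\begin{dfn}\label{def:TS}
Agent $i$ has a \textbf{transition} to the cell $l_i'$ under the configuration $\bl$ if
\begin{equation}\label{transition}
\Big|\frac{y_i'-y_i}{\delta t}-f_i(z)\Big|\le v_{\max}
\end{equation}
for all $y_i\in S_{l_i}$, all $y_i'\in S_{l_i'}$, and all $z\in D^N$ such that $z_j$ is within distance $R_{\max}$ of $S_{l_j}$ for $j\in\B(i,1)$. In the \textbf{product transition system}, $\bl\longrightarrow\bl'$ if each agent $i$ has a transition to $l_i'$ under $\bl$. $\triangleleft$
\end{dfn}

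The transitions of agent $i$ involve only the cells of $\B(i,1)$. They are well posed in the sense of \cite[Section 4]{BD}, apart from our different treatment of the workspace. Indeed, the feedback $v_i=(\bar x_{l_i'}-x_i(0))/\delta t-f_i(x)$ respects the input bound and drives the agent to $\bar x_{l_i'}$, whichever admissible inputs the others apply.

\begin{lemma}\label{lem:realize}
Let $\bl^0\longrightarrow\cdots\longrightarrow\bl^k$, and let $y^t_i\in S_{l_i^t}$ for all $i,t$. The curve that satisfies $x(t\,\delta t)=y^t$ and is affine between these instants is admissible.
\end{lemma}

\begin{proof}
By \eqref{transition}, each agent moves by at most $R_{\max}$ in one step. It stays in $D$, by convexity or because $D$ is the torus. Hence \eqref{transition} applies with $z$ equal to the current state, and this is the input bound.
\end{proof}

We call a bijection $\Pi$ of $\I^N$ a \textbf{reversible rule of radius} $r_0$ if both $\Pi$ and $\Pi^{-1}$ have radius $r_0$. A \textbf{$\Pi$-path} is a sequence $\bl^0,\bl^1,\ldots$ with $\bl^t-\Pi(\bl^{t-1})\in E^N$ for all $t\geq1$.

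\begin{prop}\label{prop:rule}
Assume (CA). There is a constant $c_1>0$ such that, for $\delta t:=c_1\eps$ and the cells of Lemma \ref{lem:cells} with $d:=\delta t^2$, there is a reversible rule $\Pi$ of radius $r_0:=2(\Delta^2+1)$ all of whose paths are paths of the product transition system. In particular, $q\le C\eps^{-2\beta}$.
\end{prop}

\begin{proof}
All estimates below hold for each agent separately, with constants independent of $\delta t\le1$. On the torus, we take $c_1$ so small that all displacements which occur are shorter than one.

Fix $k$ and consider the time $\delta t$ flow map $\varphi$ of $f^{(k)}$ on $D^{\B(k,1)}$. This set is covered by product cells of equal volume. Since $\varphi$ preserves volume, the images of any $j$ product cells meet at least $j$ product cells. By Hall's marriage theorem, there is a permutation $\pi_k$ of $\I^{\B(k,1)}$ such that the image of each product cell meets the cell assigned to it by $\pi_k$. Let $\pi_k$ act on $\I^N$ by fixing the other coordinates. By \eqref{bounds}, $\varphi(y)=y+\delta t f^{(k)}(y)+O(\delta t^2)$. As the cells have diameter at most $\delta t^2$, we obtain
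\begin{equation}\label{gate}
\bar x(\pi_k\bl)=\bar x(\bl)+\delta t\,f^{(k)}(\bar x(\bl))+O(\delta t^2).
\end{equation}

Color the agents with $\Delta^2+1$ colors, so that distinct agents of the same color are at distance at least three. The maps $\pi_k$ of one color act on disjoint sets of coordinates, and their product is a reversible rule of radius two. Let $\Pi$ be the composition of these $\Delta^2+1$ products. All intermediate reference points stay within $O(\delta t)$ of $\bar x(\bl)$, and each agent is moved by at most $\Delta+1$ of the maps $\pi_k$. Summing \eqref{gate} and using \eqref{bounds} gives
\[
\bar x(\Pi\bl)=\bar x(\bl)+\delta t\,(f-e)(\bar x(\bl))+O(\delta t^2).
\]
Now let $\bl'\in\Pi(\bl)+E^N$, and let $y_i,y_i',z$ be as in Definition \ref{def:TS}. By \eqref{near}, $y_i'-y_i$ differs from $\bar x_i(\Pi\bl)-\bar x_i(\bl)$ by at most $2\delta t^2$. Moreover, $f_i(z)=f_i(\bar x(\bl))+O(\delta t)$. Thus the left hand side of \eqref{transition} is at most $v_{\max}-\eps+C\delta t$, and it suffices to take $c_1\le1/C$.
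\end{proof}

\section{Reachability Properties of Randomly Chosen Paths}

In this section $\G$ is any finite graph, $\I=\Z_q^s$ with $q\ge4$, $a:=|\I|$, and $\Pi$ is any reversible rule of radius one. This covers Proposition \ref{prop:rule}, because a rule of radius $r_0$ has radius one in the graph $\G^{r_0}$ which joins agents at distance at most $r_0$. The growth function of that graph is $V(r_0r)$.

Fix a positive integer $m$, let $\kappa$ be as in Lemma \ref{lem:K}, and put
\[
H:=3m,\qquad\theta:=(1+\kappa)^m,\qquad V_*:=V(4H).
\]
Throughout the section we assume that
\begin{equation}\label{theta}
\theta\ge64\,V_*\log_2a .
\end{equation}
Each agent selects a \textbf{word} $\xi_i=(\xi_i^1,\ldots,\xi_i^H)\in E^H$. We denote by $\Phi(\bl,\xi)$ the endpoint $\bl^H$ of the $\Pi$-path $\bl^0=\bl$, $\bl^t=\Pi(\bl^{t-1})+\xi^t$. The map $\Phi$ has radius $H$. For fixed $\xi$, it is a bijection in $\bl$, and $\bl$ is recovered from $(\bl^H,\xi)$ by a map of radius $H$. Words are called \textbf{random} if all their scalar entries are independent and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

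Fix $\bl$ and set $X:=\Phi(\bl,\xi)$ with random words. For a target $\bb\in\I^N$, define the following functions of $\bl'\in\I^N$:
\[
g_j(\bl'):=a\,\mathbf 1\{l'_j=b_j\},\qquad h_j:=g_j-1,\qquad g_U:=\prod_{j\in U}g_j,\qquad h_U:=\prod_{j\in U}h_j .
\]
Then $\E\,g_U(X)=a^{|U|}\,\mathbb P(X_U=\bb_U)$. The first lemma shows that each of several distant factors $h_j$ contributes a small number, even if the words of some agents are fixed.

\begin{lemma}\label{lem:estimate}
Let $\Gamma$ consist of $k\ge1$ agents at mutual distances greater than $2H$, let $W\subset\Gamma^{+2H}\setminus\Gamma$, and let $\phi:=h_\Gamma\,g_W$. For every $A\subset\N$ and all values of the words $\xi_A$,
\[
\big|\E[\phi(X)\mid\xi_A]\big|\le(4/\theta)^k(a\theta)^{|A|}.
\]
\end{lemma}

\begin{proof}
Let $\K_t$ be the tensor product of $\K$ on each scalar coordinate of the agents outside $A$, and of the translation by $\xi_i^t$ on each agent $i\in A$. Put $\phi_0:=\phi$ and $\phi_u:=(\K_{H-u+1}\phi_{u-1})\circ\Pi$ for $1\le u\le H$. The conditional expectation equals $\phi_H(\bl)$. Composition with $\Pi$ preserves all $L^p$ norms. Define
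\[
\frac1{p_u}:=\begin{cases}1-\frac12(1+\kappa)^{u-m},&0\le u\le m,\\ \frac12,&m\le u\le2m,\\ \frac12(1+\kappa)^{2m-u},&2m\le u\le3m.\end{cases}
\]

\noindent\textbf{Step 1: The first and last $m$ steps.} In these ranges $\K$ is a contraction from $L^{p_{u-1}}$ to $L^{p_u}$. For $u>2m$ this is Lemma \ref{lem:K}(ii). For $u\le m$ it is the dual statement, since $\K$ is self-adjoint. Tensorizing, and using \eqref{norms} for the agents in $A$, we get
\[
\|\phi_u\|_{p_u}\le a^{|A|(1/p_{u-1}-1/p_u)}\|\phi_{u-1}\|_{p_{u-1}} .
\]
The product of all these factors is at most $a^{|A|}$.

\noindent\textbf{Step 2: The middle $m$ steps.} Let $\mathsf A_B$ denote averaging over the coordinates in $B\subset\N$. We claim that $\mathsf A_{\B(i,u)}\phi_u=0$ for all $i\in\Gamma$. This holds for $u=0$, because $h_i$ has mean zero, and $\mathsf A_B$ commutes with $\K_t$. It remains to see that $\mathsf A_B\psi=0$ implies $\mathsf A_{B^{+1}}(\psi\circ\Pi)=0$. If $\psi'$ does not depend on the coordinates in $B^{+1}$, then $\psi'\circ\Pi^{-1}$ does not depend on those in $B$. Therefore $\langle\psi\circ\Pi,\psi'\rangle=\langle\psi,\psi'\circ\Pi^{-1}\rangle=0$, which proves the claim.

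Hence every character in the Fourier expansion of $\phi_u$ is nontrivial on each ball $\B(i,H)$, $i\in\Gamma$. These balls are disjoint, and at least $k-|A|$ of them avoid $A$. The operators $\K_t$ are diagonal in the basis of characters, so Lemma \ref{lem:K}(i) gives $\|\phi_{2m}\|_2\le\theta^{|A|-k}\|\phi_m\|_2$.

\noindent\textbf{Step 3: The endpoints.} We have $\|g_j\|_{p_0}=a^{1/(2\theta)}$ and $\|h_j\|_{p_0}\le2a^{1/(2\theta)}$. Since $\phi$ is a product over at most $kV_*$ distinct agents, $\|\phi\|_{p_0}\le2^ka^{kV_*/(2\theta)}$. The function $\phi_H$ depends only on the at most $kV_*$ agents in $\Gamma^{+3H}$, and $p_H=2\theta$. Thus \eqref{norms} yields $\|\phi_H\|_\infty\le a^{kV_*/(2\theta)}\|\phi_H\|_{p_H}$. Multiplying all the bounds, and using $a^{V_*/\theta}\le2$, completes the proof.
\end{proof}

We next expand $g_U$ into terms to which this estimate applies. The parameter $\eta$ allows the expansion to stop as soon as it no longer grows quickly.

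\begin{lemma}\label{lem:expand}
Let $\emptyset\ne\Lambda\subset U\subset\N$ and $\eta\ge0$. There is a finite family of triples $(\Gamma,W,F)$ of disjoint subsets of $U$, independent of the target $\bb$, such that
\begin{equation}\label{expansion}
g_U=g_{U\setminus\Lambda}+\sum h_\Gamma\,g_W\,g_F .
\end{equation}
Writing $k:=|\Gamma|$, the family has the following properties.

\noindent\textbf{(i)} $\Gamma$ and $W$ satisfy the hypotheses of Lemma \ref{lem:estimate}, and $\Gamma\cap\Lambda\ne\emptyset$.

\noindent\textbf{(ii)} $F\cap\Lambda=\emptyset$ and $U\setminus F\subset\Lambda\cup\Gamma^{+4H}$.

\noindent\textbf{(iii)} $|\Gamma^{+3H}\cap F^{+H}|\le\eta kV_*$.

\noindent\textbf{(iv)} If a positive integer $u$ satisfies $(1+\eta)^u\ge|\Lambda|V(4Hu)$, then $\Gamma\subset\Lambda^{+4Hu}$.

\noindent\textbf{(v)} If $\zeta>0$ and $4\zeta\max\{|\Lambda|,V_*\}\le1$, then $\sum\zeta^k\le4\zeta|\Lambda|$.
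\end{lemma}

\begin{proof}
We build a binary decision tree. To \textit{query} an agent $j$ is to split its factor as $g_j=1+h_j$. In the first branch $j$ is \textit{deleted}, and in the second it becomes a \textit{center}. To \textit{sweep} a set is to go through its elements that lie in $U$, in increasing order, and query each one that is undeleted and farther than $2H$ from all current centers.

Round $0$ sweeps $\Lambda$. Let $\Gamma_u$ be the set of centers after round $u$. If $\Gamma_0=\emptyset$ we stop, and this leaf contributes $g_{U\setminus\Lambda}$. Otherwise, round $u\ge1$ sweeps $\Gamma_{u-1}^{+4H}$, and we stop after it if
\begin{equation}\label{stop}
|\Gamma_u\setminus\Gamma_{u-1}|\le\eta|\Gamma_{u-1}| .
\end{equation}
The tree is finite, since the set of centers grows in every round after which we continue. At a leaf reached after round $u\geq1$, let $\Gamma:=\Gamma_u$. Let $W$ consist of the undeleted agents of $U\setminus\Gamma$ within distance $2H$ of $\Gamma$, and $F$ of the undeleted agents of $U$ that are farther away. This gives \eqref{expansion} and (i).

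Every swept agent is deleted or lies within distance $2H$ of a center. Hence $F$ avoids $\Lambda\cup\Gamma_{u-1}^{+4H}$. All queried agents belong to the latter set, so (ii) follows. If $j\in\Gamma^{+3H}\cap F^{+H}$, then $j$ is within distance $3H$ of a center which is within distance $4H$ of $F$. That center belongs to $\Gamma_u\setminus\Gamma_{u-1}$, and \eqref{stop} gives (iii). For (iv), note that $\Gamma_u\subset\Lambda^{+4Hu}$. If the procedure continued after round $u$, we would have $|\Gamma_u|>(1+\eta)^u\ge|\Lambda^{+4Hu}|$, which is impossible.

For (v), descend the tree at random, making each queried agent a center with probability $2\zeta$. The leaf without centers has probability $(1-2\zeta)^{|\Lambda|}$. A leaf with $k\geq1$ centers involves at most $|\Lambda|+kV_*$ queries. Since $(1-2\zeta)^{V_*}\ge\frac12$, its probability is at least $\zeta^k(1-2\zeta)^{|\Lambda|}$. The probabilities sum to one, so
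\[
\sum\zeta^k\le(1-2\zeta)^{-|\Lambda|}-1\le(1-2\zeta|\Lambda|)^{-1}-1\le4\zeta|\Lambda|.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:exist}
Under \eqref{theta}, any two configurations $\bl,\bb\in\I^N$ are joined by a $\Pi$-path of length $H$.
\end{prop}

\begin{proof}
Put $Z(U):=\E\,g_U(X)$, so that $Z(\emptyset)=1$. We prove by induction on $|U|$ that
\begin{equation}\label{ratio}
Z(U)\ge\Big(1-\frac1{2V_*}\Big)Z(U\setminus\{i\})>0\qquad\text{for all }i\in U .
\end{equation}
Apply Lemma \ref{lem:expand} with $\Lambda=\{i\}$ and $\eta=0$. In each term, $(h_\Gamma g_W)(X)$ depends only on the words of $\Gamma^{+3H}$, and $g_F(X)$ only on those of $F^{+H}$. These sets are disjoint by (iii), so the two factors are independent. By (i) and (ii), $F$ is obtained from $U\setminus\{i\}$ by removing at most $kV_*$ agents. The induction hypothesis therefore gives
\[
Z(F)\le\Big(1-\frac1{2V_*}\Big)^{-kV_*}Z(U\setminus\{i\})\le2^kZ(U\setminus\{i\}).
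\]
By Lemma \ref{lem:estimate} with $A=\emptyset$ and by (v) with $\zeta=8/\theta$,
\[
|Z(U)-Z(U\setminus\{i\})|\le Z(U\setminus\{i\})\sum(8/\theta)^k\le\frac{32}{\theta}Z(U\setminus\{i\}).
\]
Now \eqref{theta} implies \eqref{ratio}. In particular, $\mathbb P(X=\bb)=a^{-N}Z(\N)>0$.
\end{proof}

The path in Proposition \ref{prop:exist} may depend on the targets of all agents. Decentralization requires a stronger property. Set
\begin{equation}\label{eta}
\eta:=\frac1{V_*\log_2(a\theta)},\qquad\varrho:=4Hu_*+3H,
\end{equation}
where $u_*$ is the least positive integer with $(1+\eta)^{u_*}\ge\theta\,V(4Hu_*)$.

\begin{dfn}\label{def:flex}
A pair $(\bl,\xi)$ is \textbf{flexible on} $\Lambda\subset\N$ if, for every $\bb_\Lambda\in\I^\Lambda$, there are words $\xi'$ that agree with $\xi$ outside $\Lambda^{+\varrho}$ and satisfy
\[
\Phi(\bl,\xi')_\Lambda=\bb_\Lambda,\qquad\Phi(\bl,\xi')_j=\Phi(\bl,\xi)_j\quad\text{for all }j\notin\Lambda.\qquad\triangleleft
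\]
\end{dfn}

Changing the words of $\Lambda^{+\varrho}$ can affect the endpoint only on $\Lambda^{+(\varrho+H)}$. Hence flexibility, and the set of suitable replacement words for a given $\bb_\Lambda$, are determined by the restriction of $(\bl,\xi)$ to $\Lambda^{+(\varrho+2H)}$.

\begin{prop}\label{prop:flex}
Under \eqref{theta}, for every $\bl$, every nonempty $\Lambda$ and random words $\xi$, the probability that $(\bl,\xi)$ is not flexible on $\Lambda$ is at most $32|\Lambda|/\theta$.
\end{prop}

\begin{proof}
We may assume that $|\Lambda|\le\theta/32$. Condition throughout on the words $\xi_{\rm out}$ of the agents outside $\Lambda^{+\varrho}$. Regard
\[
\rho(\bb):=\E[g_\N(X)\mid\xi_{\rm out}],\qquad\rho_0(\bb):=\E[g_{\N\setminus\Lambda}(X)\mid\xi_{\rm out}]
\]
as functions of the target. They are the conditional densities of $X$ and $X_{\N\setminus\Lambda}$ with respect to the uniform measures.

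Apply Lemma \ref{lem:expand} with $U=\N$ and $\eta$ from \eqref{eta}. By (iv), every term has $\Gamma^{+3H}\subset\Lambda^{+\varrho}$. For a given term, condition in addition on the words of $F^{+H}$. This determines $g_F(X)\ge0$. Among the words on which $(h_\Gamma g_W)(X)$ depends, exactly those of $A:=\Gamma^{+3H}\cap F^{+H}$ are now fixed. By (iii) and \eqref{eta}, $(a\theta)^{|A|}\le2^k$. Thus Lemma \ref{lem:estimate} gives
\[
|\rho(\bb)-\rho_0(\bb)|\le\Psi(\bb):=\sum(8/\theta)^k\,\E[g_F(X)\mid\xi_{\rm out}] .
\]
Since $F\cap\Lambda=\emptyset$, both $\rho_0$ and $\Psi$ are functions of $\bb_{\N\setminus\Lambda}$ alone. The uniform average of $g_F(X)$ over $\bb$ equals one. By (v), the uniform average of $\Psi$ is therefore at most $32|\Lambda|/\theta$.

If $(\bl,\xi)$ is not flexible, then $\rho(\bb_\Lambda,X_{\N\setminus\Lambda})=0$ for some $\bb_\Lambda$, and hence $\rho_0(X_{\N\setminus\Lambda})\le\Psi(X_{\N\setminus\Lambda})$. The conditional probability of this event is the uniform average of $\rho_0\mathbf 1\{\rho_0\le\Psi\}$, which does not exceed that of $\Psi$.
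\end{proof}

\section{Global Reachability and Decentralized Planning}

We first return to the continuous system without restricting the information of the agents.

\begin{thm}\label{thm:reach}
Let system \eqref{system}-\eqref{bounds} satisfy (CA).

\noindent\textbf{(i)} There is a planner with horizon $T\le C\eps^{1-4\beta}\log(N/\eps)$.

\noindent\textbf{(ii)} If $V\le\bar V$ for a function $\bar V$ with $r^{-1}\log\bar V(r)\to0$ as $r\to\infty$, there is a planner whose horizon depends only on $\bar V,\eps,D,\Delta,M,L$.
\end{thm}

\begin{proof}
Take the abstraction and the rule of Proposition \ref{prop:rule}. In the graph $\G^{r_0}$, condition \eqref{theta} reads
\[
(1+\kappa)^m\ge64\,V(12r_0m)\log_2|\I| .
\]
When it holds, Proposition \ref{prop:exist} joins configurations containing $x^{\rm in}$ and $x^{\rm fin}$ by a path of length $3m$. Lemma \ref{lem:realize} then gives an admissible curve of duration $3m\,\delta t$ from $x^{\rm in}$ to $x^{\rm fin}$. Since $V\le N$ and $\kappa^{-1}\le C\eps^{-4\beta}$, the condition holds for some $m\le C\eps^{-4\beta}\log(N/\eps)$, which proves (i). In case (ii) it holds, with $\bar V$ in place of $V$, for all large $m$.
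\end{proof}

For the decentralized planner we divide the agents into groups that can be treated simultaneously. The following lemma is a simple form of the known decompositions of graphs of polynomial growth; see \cite{Pap} for stronger results.

\begin{lemma}\label{lem:decomp}
Assume \eqref{poly} and let $r\ge2$ be an integer. Then $\N$ can be partitioned into \textbf{clusters} of diameter at most $r^C$, colored from $\{1,\ldots,\chi\}$, so that distinct clusters of the same color are at distance greater than $r$. Here $\chi\le C\log r$ depends only on $r,V_0,\nu$, and $C$ only on $V_0,\nu$.
\end{lemma}

\begin{prop}\label{prop:local}
Assume \eqref{poly}, and let $\Pi$ be a reversible rule of radius one on $\I^N$, with $\I=\Z_q^s$, $q\geq4$ and $s\le n$. There is a map of radius at most $q^C$ which assigns to each pair $(\bl,\bl')$ a $\Pi$-path from $\bl$ to $\bl'$. The length of the path depends only on $q,n,V_0,\nu$ and is at most $Cq^2\log^3q$, where $C$ depends only on $n,V_0,\nu$.
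\end{prop}

\begin{proof}
Take $m:=\lceil C_*\kappa^{-1}\log^2(2/\kappa)\rceil$, with $C_*$ to be chosen large. In this proof the constants $C$ do not depend on $C_*$. We have $\log\theta\ge m\kappa/2$. Hence, given any constant $C$, we can choose $C_*$ so large that $H\ge C$, $H\geq\log_2a$ and
\begin{equation}\label{large}
\theta>\exp(C\log^2H).
\end{equation}
In particular, \eqref{theta} holds. Since $\log_2\theta\le H$, we also have $1/\eta\le H^C$. The integer $u=\lceil(H/\eta)^2\rceil$ satisfies $(1+\eta)^u\ge2^{\eta u}\geq2^{H^2}\ge\theta V(4Hu)$ for large $H$. Therefore $\varrho\le H^C$.

Apply Lemma \ref{lem:decomp} with $r$ a fixed power of $H$ such that $r\ge4\varrho+H^2$. Then $\chi\le C\log H$. For each cluster $\Lambda$ let $\hat\Lambda:=\Lambda^{+\chi H}$. For large $H$ we have $r\ge2\chi H+2\varrho+2H$. Consequently,
\begin{equation}\label{apart}
\text{the sets $\hat\Lambda^{+\varrho}$ of one color are at mutual distances greater than $2H$.}
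\end{equation}

\noindent\textbf{Step 1: Merging with a reference path.} Let $Z\in\I^N$ be uniformly distributed and let $\xi^{(1)},\ldots,\xi^{(\chi)}$ be families of random words, all independent. Define reference configurations backwards, by
\[
Y^\chi:=Z,\qquad\Phi(Y^{k-1},\xi^{(k)})=Y^k\quad(1\le k\le\chi).
\]
Put $X^0:=\bl$. In stage $k=1,\ldots,\chi$, consider each cluster $\Lambda$ of color $k$. If $(X^{k-1},\xi^{(k)})$ is flexible on $\hat\Lambda$, replace the words of $\hat\Lambda^{+\varrho}$ by the lexicographically first ones that satisfy Definition \ref{def:flex} with target $Y^k_{\hat\Lambda}$. Otherwise make no replacement, and say that $\Lambda$ \textit{fails}. Let $\tilde\xi^{(k)}$ be the words after all replacements, and $X^k:=\Phi(X^{k-1},\tilde\xi^{(k)})$.

By \eqref{apart}, each coordinate of $X^k$ is influenced by at most one replacement. Therefore $X_j^k=Y_j^k$ if $j\in\hat\Lambda$ for a cluster $\Lambda$ of color $k$ that does not fail, and $X^k_j=\Phi(X^{k-1},\xi^{(k)})_j$ for all other $j$.

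\noindent\textbf{Claim.} If no cluster fails, then $X^k=Y^k$ on $\Lambda^{+(\chi-k)H}$ for each cluster $\Lambda$ of color at most $k$. In particular, $X^\chi=Z$.

For color $k$ this was just shown. For a smaller color and $j\in\Lambda^{+(\chi-k)H}$, induction gives $X^{k-1}=Y^{k-1}$ on $\B(j,H)$. Hence $\Phi(X^{k-1},\xi^{(k)})_j=Y_j^k$, and both possible values of $X_j^k$ equal $Y_j^k$. $\triangleleft$

\noindent\textbf{Step 2: Failures are rare and local.} For fixed words, the map from $Z$ to $Y^0$ is a bijection. Thus $Y^0$ is uniform and independent of all the words. The configurations $Y^0,\ldots,Y^{k-1}$, and hence also $X^{k-1}$, are functions of $Y^0,\xi^{(1)},\ldots,\xi^{(k-1)}$. It follows that $X^{k-1}$ is independent of $\xi^{(k)}$. By Proposition \ref{prop:flex}, a cluster $\Lambda$ fails with probability at most $32|\hat\Lambda|/\theta\le H^C/\theta$.

Each $Y^k$ is obtained from $Z$ and the words by a map of radius $\chi H$. By the observation after Definition \ref{def:flex}, stage $k$ is a map of radius at most $\max_\Lambda{\rm diam}\,\hat\Lambda+2\varrho+3H$ of $(X^{k-1},Y^k,\xi^{(k)})$. So the entire path, and the indicator that the cluster of a given agent fails, are maps of radius at most $H^C$ of $\bl$, $Z$ and the words.

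\noindent\textbf{Step 3: The second half of the path.} Repeat Steps 1 and 2 for the rule $\Pi^{-1}$, with initial configuration $\Pi(\bl')$, with $\Pi(Z)$ in place of $Z$, and with new independent words. Note that $\Pi(Z)$ is uniform as well. If no cluster fails, we obtain a $\Pi^{-1}$-path $\mathbf w^0,\ldots,\mathbf w^{\chi H}$ from $\Pi(\bl')$ to $\Pi(Z)$. The configurations $\mathbf u^t:=\Pi^{-1}(\mathbf w^{\chi H-t})$ satisfy
\[
\mathbf u^{t+1}-\Pi(\mathbf u^t)=\Pi^{-1}(\mathbf w^{\chi H-t-1})-\mathbf w^{\chi H-t}\in E^N .
\]
They thus form a $\Pi$-path from $Z$ to $\bl'$.

Let $\sigma_j$ consist of $Z_j$ and all the words of agent $j$ in both halves. These \textit{seeds} are independent and take finitely many values, each with positive probability. Let $\mathcal F_j$ be the event that the cluster of $j$ fails in one of the two halves. We have shown that $\mathbb P(\mathcal F_j)\le H^C/\theta$, and that $\mathcal F_j$ and the path of agent $j$ depend only on $(\bl,\bl',\sigma)$ in $\B(j,R_1)$, for some integer $R_1\le H^C$. If none of the $\mathcal F_j$ occurs, we have a $\Pi$-path of length $2\chi H$ from $\bl$ to $\bl'$.

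\noindent\textbf{Step 4: Deterministic choice of the seeds.} Apply Lemma \ref{lem:decomp} again, now with $r=2R_1$. We obtain new clusters, of diameter at most $H^C$, in $\chi'\le C\log H$ colors. We fix the seeds one color at a time. Let $P_j$ be the conditional probability of $\mathcal F_j$ given the seeds fixed so far.

The seeds of a new cluster $\Lambda'$ influence only the events with $j\in J:=(\Lambda')^{+R_1}$. The sets $J$ of one color are disjoint and have at most $H^C$ elements. Let $P_j'$ be the value of $P_j$ after the seeds of $\Lambda'$ are fixed. If these seeds are drawn at random, then $\E P_j'=P_j$. So $P_j=0$ forces $P_j'=0$, and the sum of $P_j'/P_j$ over the remaining $j\in J$ has mean at most $|J|$. Hence some value of the seeds gives $P_j'\le|J|P_j$ for all $j\in J$, and we select the first such value.

After the last color, every $P_j$ equals zero or one, and
\[
P_j\le(H^C)^{\chi'}H^C/\theta\le\exp(C\log^2H)/\theta<1
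\]
by \eqref{large}. Thus no failure occurs. The selection for $\Lambda'$ uses only $\bl$, $\bl'$ and the previously fixed seeds in $(\Lambda')^{+2R_1}$. As there are $\chi'$ colors, the seeds, and with them the path, are given by a map of radius at most $H^C$ of $(\bl,\bl')$. Finally, with $C_*$ fixed, $H=O(q^2\log^2q)$ and $\chi=O(\log q)$, which gives the stated bounds.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let system \eqref{system}-\eqref{bounds} satisfy (CA) with margin $\eps$, and let $\G$ have polynomial growth \eqref{poly}. Then there is a planner with horizon $T$ and radius $R$, where
\[
T\le C\eps^{1-4\beta}\log^3(1/\eps),\qquad R\le\eps^{-C}.
\]
The numbers $T$ and $R$ depend only on $\eps,D,\Delta,M,L,V_0,\nu$, and not on $N$. If $D$ is the torus or a box, then $T\le C\eps^{-3}\log^3(1/\eps)$.
\end{thm}

\begin{proof}
Take the abstraction and the rule $\Pi$ of Proposition \ref{prop:rule}. The graph $\G^{r_0}$ satisfies \eqref{poly} with $V_0r_0^\nu$ in place of $V_0$. Each agent $i$ selects the first cells $l_i$ and $l_i'$ that contain $x_i^{\rm in}$ and $x_i^{\rm fin}$. Proposition \ref{prop:local} provides a $\Pi$-path from $\bl$ to $\bl'$, which is a path of the product transition system. Let $x_i(\cdot)$ interpolate $x_i^{\rm in}$, the reference points of the intermediate cells of agent $i$, and $x_i^{\rm fin}$. By Lemma \ref{lem:realize}, this curve is admissible. The function $x_i(\cdot)$ depends only on data within distance $r_0q^C$ of $i$ in $\G$, and $v_i=\dot x_i-f_i(x)$ requires one further hop. The bounds follow from $\delta t=c_1\eps$ and $q\le C\eps^{-2\beta}$.
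\end{proof}

Concatenating the curves of the planner gives the following consequence for high level tasks.

\begin{corollary}\label{cor:tasks}
Under the hypotheses of Theorem \ref{thm:main}, let each agent $i$ choose an arbitrary sequence $y_i^0,y_i^1,\ldots$ in $D$, with $y_i^0=x_i(0)$. There is an admissible curve with $x_i(kT)=y_i^k$ for all $i$ and $k$, along which the input of agent $i$ on $[kT,(k+1)T)$ depends only on $(y_j^k,y_j^{k+1})$, $j\in\B(i,R)$. In particular, suppose that each agent has a linear-time specification on its own samples $x_i(kT)$, which is satisfied by some sequence in $D$ starting at $x_i(0)$. Then all the specifications can be met simultaneously.
\end{corollary}

\begin{rem}
The cells, the permutations $\pi_k$, and the colorings and clusters are fixed in advance. Given these, an agent obtains its plan from $R$ rounds of communication and a finite computation whose size does not depend on $N$. A change in the task of one agent affects only the inputs within $R$ hops. The computation is an exhaustive search, and we do not claim that it is practical. Between the sampling instants, the only constraint we enforce on the state is $x_i\in D$. $\triangleleft$
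\end{rem}

\section{Examples and Lower Bounds}

As a first example, let the agents move in the unit disc and consider
\[
\dot x_i=\nabla_{x_i}^{\perp}\Big[(1-|x_i|^2)\sum_{j\in\B(i,1)}w_{ij}(x_i-x_j)\Big]+v_i,
\]
where $\nabla^\perp$ is the gradient rotated by a right angle and the $w_{ij}$ are uniformly bounded in $C^2$. Each agent is carried by an incompressible flow which is generated by its neighbors and is tangent to the boundary. Lemma \ref{lem:CA}(i) applies, so on graphs of polynomial growth Theorem \ref{thm:main} holds for every $v_{\max}>0$.

As a second example, consider phase oscillators with bounded frequencies $\omega_i$ and bounded symmetric weights,
\[
\dot x_i=\omega_i+\sum_{j\in\B(i,1)\setminus\{i\}}a_{ij}\sin(x_j-x_i+\alpha)+v_i .
\]
Write $\sin(u+\alpha)=\sin\alpha\cos u+\cos\alpha\sin u$. The cosine terms of each edge form a divergence free field, and so do the frequencies. Thus (CA) holds whenever $v_{\max}>|\cos\alpha|\max_i\sum_j|a_{ij}|$. For $\alpha=\pi/2$, any positive input bound is enough.

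The next result shows that the dependence on $N$ in Theorem \ref{thm:reach}(i) is optimal, that no exponential growth bound can replace the hypothesis of Theorem \ref{thm:reach}(ii), and that controllability cannot replace (CA).

\begin{prop}\label{prop:lower}
Let $D=\R/2\pi\Z$.

\noindent\textbf{(i)} For each integer $\ell\ge1$ there are $v_{\max},c>0$ and arbitrarily large networks on trees, with $\Delta=3$, $V(r)\le2(r+1)^22^{r/\ell}$ and uniform $M,L$, that satisfy (CA) with $e=0$ and admit no planner with horizon less than $c\log N$.

\noindent\textbf{(ii)} For $v_{\max}=\frac13$ and every $N$, there is a network on a path, with uniform $M,L$, in which every state can be steered to every other, but no planner has horizon less than $\pi(N-1)/20$.
\end{prop}

\begin{proof}
Both parts use the following fact.

\noindent\textbf{Fact.} Consider a rooted tree whose leaves all have depth $h$, and let $0<\vartheta\le\pi/4$ and $\mu>0$. Suppose that $|\dot x_i|\le5$ for all agents and that $v_{\max}<\mu\sin\vartheta$. Suppose also that each agent which is not a leaf has $f_i=-\mu_i(x)\sin x_i$, with $\mu_i(x)\ge\mu$ whenever all its children lie in $[-2\vartheta,2\vartheta]$. If $x(0)=0$, then the root stays in $[-\vartheta,\vartheta]$ up to time $h\vartheta/5$.

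Indeed, we show by induction that the agents at depth $h-u$ stay in $[-\vartheta,\vartheta]$ up to time $u\vartheta/5$. This is trivial for $u=0$. If it holds for the children of $i$, they stay in $[-2\vartheta,2\vartheta]$ for a further time $\vartheta/5$. Until then, $\dot x_i$ points strictly inwards at $x_i=\pm\vartheta$. $\triangleleft$

\noindent\textbf{Proof of (i).} In a tree of depth $h\geq1$, give a vertex at depth $t<h$ two children if $\ell$ divides $t$, and one child otherwise. Every vertex of $\B(i,r)$ descends, by at most $r$ levels, from one of at most $r+1$ ancestors of $i$, counting $i$ itself. This gives the bound on $V(r)$. Also, $N\le2^{h+1}$.

Give the edges between depths $t$ and $t+1$ the weight $a_t:=2^{(t\bmod\ell)/\ell}\in[1,2)$. To such an edge, with parent $i$ and child $j$, attach the divergence free field
\[
\dot x_i=-a_t\sin x_i\cos x_j,\qquad\dot x_j=a_t\cos x_i\sin x_j .
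\]
Let $f^{(k)}$ be the sum of the fields of the edges from $k$ to its children, and let $f:=\sum_kf^{(k)}$. Then $|f_i|\le4$. At an inner vertex of depth $t\ge1$, the weights of the edges to the children add up to $2^{1/\ell}a_{t-1}$. At the root they add up to $2$, and there is no parent. Choose $\vartheta\le\pi/4$ so small that $\mu:=2^{1/\ell}\cos2\vartheta-1>0$, and take $v_{\max}:=\frac12\mu\sin\vartheta$. The Fact applies. Hence steering the root from $0$ to $\pi$, when all agents start at $0$, takes time at least $h\vartheta/5\ge c\log N$.

\noindent\textbf{Proof of (ii).} Let $f_1:=0$ and $f_i:=-\frac12(1+\cos x_{i-1})\sin x_i$ for $i\ge2$. If agent $i-1$ rests at $\pi$, then $f_i=0$. So the agents can be moved to $\pi$ and left there one after another. The same holds for $-f$, and by time reversal every state can be reached from $(\pi,\ldots,\pi)$. The lower bound follows from the Fact with root $N$, $h=N-1$, $\vartheta=\pi/4$ and $\mu=\frac12$.
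\end{proof}

\section{Conclusions}

We have shown that, under conservative couplings, the local choices offered by a decentralized abstraction add up to complete control of the network. On graphs of polynomial growth, neither the time nor the information radius depends on the number of agents. Subexponential growth is the optimal growth condition for the statement about time.

Several questions remain open. We have not obtained a planner of bounded radius for all graphs of subexponential growth. The exponent of $\eps$ in the horizon is probably not optimal, since the only lower bound we know is the order $1/\eps$ needed when $f=0$. Finally, dissipative couplings such as consensus are covered only when the inputs dominate their nonconservative part, and obstacles between the sampling instants are not treated.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:K}]
The eigenvalues of $\K$ are $1-\lambda_k$, with $\lambda_k=\sin^2(\pi k/q)$. For $k\ne0$ in $\Z_q$ we have $\lambda_k\ge4/q^2$, which gives (i). For (ii) we use two results of Diaconis and Saloff-Coste \cite[Example 4.2 and Theorem 3.5]{DS}. The logarithmic Sobolev constant $\alpha$ of the simple random walk on $\Z_q$, and hence of its lazy version $\K$, is at least an absolute constant times $q^{-2}$. Moreover, for a reversible chain $\K$ with constant $\alpha$, the operator $e^{\K-I}$ is a contraction from $L^2$ to $L^p$ with $p=1+e^{4\alpha}$.

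Now $\K=e^{\K-I}(\K e^{I-\K})$. The second factor is a contraction on $L^2$, since its eigenvalues $(1-\lambda_k)e^{\lambda_k}$ lie in $[0,1]$. As $1+e^{4\alpha}\ge2(1+2\alpha)$, this proves (ii) for $p=2$ and small $c_0$. For $p>2$, apply the case $p=2$ to $|\psi|^{p/2}$ and use Jensen's inequality $|\K\psi|^{p/2}\le\K|\psi|^{p/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:CA}]
In case (i), let $f^{(k)}$ have $k$-th component $f_k$ and no other nonzero component.

In case (ii), let $\mathsf A_j$ denote averaging over $x_j$. For $S\subset\N$ put
\[
f^S:=\prod_{j\in S}(I-\mathsf A_j)\prod_{j\notin S}\mathsf A_j\,f .
\]
Then $f=\sum_Sf^S$, the field $f^S$ depends only on $x_S$, and $f_i^S=0$ unless $S\subset\B(i,1)$. The averaging operators commute with weak derivatives, so each $f^S$ is divergence free.

A component $f_i^S$ with $i\notin S$ does not depend on $x_i$ and is divergence free on its own. We assign it to $f^{(i)}$. The remaining field $(f_i^S)_{i\in S}$ is then also divergence free. If it is nonzero, some $k\in S$ satisfies $S\subset\B(k,1)$, and we assign the field to one such $f^{(k)}$. Each $f^{(k)}$ receives at most one term for each of the at most $2^{\Delta+1}$ subsets of $\B(k,1)$. Each term satisfies \eqref{bounds} with constants $2^{\Delta+1}M$ and $2^{\Delta+1}L$. Finally, a Lipschitz divergence free field on a torus has a volume preserving flow.
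\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cells}]
On the torus use the uniform grid, with $s=n$. On a box do the same, but arrange the $q$ intervals of each axis in the cyclic order $1,3,5,\ldots,6,4,2$.

For a general convex $D$, cut it into $k\geq4$ slabs of equal volume along the first axis, cut each slab likewise along the second axis, and so on. This gives $q=k^n$ convex cells of equal volume. If a convex body has width $w_0$ along an axis, a slab of it of width $w$ contains a homothetic copy of the body with ratio $w/w_0$. Hence $(w/w_0)^n\le1/k$ at each cut, and the cells have diameter at most $\sqrt n\,{\rm diam}(D)k^{-1/n}$.

The graph that joins intersecting cells is connected. The cube of a connected graph with at least three vertices has a Hamiltonian cycle \cite{Kar}. We can thus index the cells by $\Z_q$ so that consecutive cells are at graph distance at most three. The diameter of their union is at most $4\sqrt n\,{\rm diam}(D)k^{-1/n}$, and it suffices to take $s=1$ and $k$ of order $d^{-n}$.
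\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decomp}]
Let $\gamma:=\lceil2\cdot6^\nu\rceil$ and $r_j:=6^jr$, and let $J$ be the least integer with $2^J\ge V_0r^\nu$. Call an agent $i$ \textit{$j$-regular} if $|\B(i,6r_j)|\le\gamma|\B(i,r_j)|$. Every agent is $j$-regular for some $0\le j<J$. Otherwise $|\B(i,r_J)|>\gamma^J\ge V_0r_J^\nu$, contrary to \eqref{poly}.

For each $j<J$, choose a maximal set $Q_j$ of $j$-regular agents at mutual distances greater than $2r_j$. The balls $\B(i,2r_j)$, with $i\in Q_j$ and $j<J$, cover $\N$. Color $Q_j$ greedily, in order of decreasing $|\B(i,r_j)|$, so that points within distance $5r_j$ get different colors. When $i$ is colored, the balls of radius $r_j$ around $i$ and around the earlier points within distance $5r_j$ are disjoint subsets of $\B(i,6r_j)$. Each has at least $|\B(i,r_j)|$ elements. So there are at most $\gamma-1$ such earlier points, and $\gamma$ colors suffice.

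Use different colors for different $j$, which makes $\chi:=\gamma J\le C\log r$ colors in total. Balls $\B(i,2r_j)$ of the same color are at distance greater than $r_j\ge r$, and their diameters are at most $4r_J\le r^C$. Assigning each agent to one ball that contains it gives the partition.
\end{proof}

\end{document}
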